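# Full-Sample Inference for High-Dimensional Logistic Regression under Sure Screening on Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Guerrier and Li (2024) proposed to select a logistic submodel by intersecting two Lasso supports and to refit it on all the data with a bias correction. Their main theorem asserts asymptotic normality when the selection has the sure screening property and its size is $o(\sqrt{n/\log n})$. We show that these conditions are not sufficient for their estimator: its one-sided test can have a type-I error tending to one. We then construct an estimator for which sure screening is sufficient. The selection rule is arbitrary and may be unstable. It must retain the true model, with a known bound on its failure probability that tends to zero, when run on a random subsample containing any fixed fraction of the data below one. The design is deterministic, with bounded linear predictors and with eigenvalue and moment bounds on sparse directions. These conditions allow selected models of size $n^{1-\epsilon}$. The studentized estimator is asymptotically standard normal. Its standard error is asymptotically no larger than the full-sample standard error of the selected model, or of the intersection of any fixed number of selected models. Its bias is smaller than any prescribed power of $n$, apart from a term due to screening failures.

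## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses with

$$
Y_i\sim\text{Bernoulli}\{g(x_i^\top\beta^*)\},\qquad g(z)\equiv\frac{e^z}{1+e^z},
$$

where the covariates $x_i\in\mathbb R^d$ are deterministic and $d$ may be much larger than $n$. We seek confidence intervals and one-sided tests for a given component $\beta^*_{j_0}$ of the sparse vector $\beta^*$.

One approach is to debias the Lasso (van de Geer et al., 2014; Cai, Guo and Ma, 2023). The resulting normal approximations require a sparsity of smaller order than $\sqrt n/\log d$. Another is to select a submodel and refit it. Here one would like to assume only *sure screening* (Fan and Lv, 2008), meaning that the selected model has moderate size and contains the true one with probability tending to one. This is enough when selection and refitting use disjoint observations (Wasserman and Roeder, 2009), but the observations spent on selection are then lost for inference.

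The methods we know of that recover the full sample size need more than sure screening. Zhao, Witten and Shojaie (2021) give conditions under which the Lasso support is asymptotically deterministic. Fei and Li (2021) average over many splits under a partial orthogonality condition, with selected models of size below $\sqrt n$. Wang, He and Xu (2020) and Vazquez and Nan (2023) assume that the relevant row of the inverse information matrix, averaged over splits, is close to a vector independent of the data.

### 1.1 Problem formulation

Zhang, Guerrier and Li (2024), henceforth ZGL, intersect the Lasso supports from two halves of the sample (the SILA model). They then compute a bias corrected Maximum Likelihood Estimator (MLE) in that model from the whole sample (the SILAB estimator). Their Theorem 1 states that, under design conditions, this estimator is asymptotically normal with the full-sample variance of the selected model $\widehat S$. The selection is only required to have the sure screening property and to satisfy $|\widehat S|^2\log n=o(n)$. Their Theorem 2 states a bias of order $o(n^{-3/4})$.

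The argument in their Section 3.1 applies a limit theorem for deterministic submodels to $\widehat S$. Such a step is known to be delicate (Leeb and Pötscher, 2005), and Section 4 below shows that their Theorem 1 fails as stated. Cross-fitting (Fan, Guo and Hao, 2012; Chernozhukov et al., 2018) does not resolve the difficulty, because unstable selection makes the folds dependent. Central limit theorems for cross-fitted statistics accordingly impose stability or locality conditions on the fitted rule (Austern and Zhou, 2020; Fava, 2026).

We ask whether some other estimator attains the conclusion of ZGL without a stability assumption, and whether it can do so for models of size far above $\sqrt n$.

### 1.2 Main results and contributions

We answer both questions positively when the selection rule has the sure screening property on subsamples of size $m<n$. The ratio $m/n$ may be any constant below one, and it may tend to one slowly. Under the design conditions of Assumption A, we obtain the following.

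- **Normality for every selection rule.** The studentized estimator is asymptotically standard normal, with an explicit error bound (Theorem 1). We assume no minimum signal strength, orthogonality, stability or convergence of the selected model.
- **No loss from splitting.** The estimated variance is asymptotically at most the full-sample variance of the intersection of any fixed number of selected models (Theorem 1).
- **Larger models and smaller bias.** The model size $p$ may satisfy $p\log d\asymp n^{2/q}$ when the design has $q\in(2,3]$ moments in sparse directions. The bias is $O(n^{-R})$ for any prescribed $R$, plus a screening failure term (Theorem 2). For comparison, the jackknife theory of Lin et al. (2024) covers a prespecified model of size up to about $n^{2/3}$.
- **A counterexample.** The SILAB statistic can diverge under the assumptions of Theorem 1 of ZGL (Proposition 4).

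The main idea is to replace the intersection by a soft version, in which each variable receives a weight depending on the *logarithm* of the frequency with which it is dropped. On this scale, the total influence of the observations on the weights is small for every selection rule, once a data-dependent set of $o(n)$ observations is set aside. That set is too small to affect the limit law.

Several ingredients come from earlier work. Selection frequencies and repeated intersections are due to Meinshausen and Bühlmann (2010) and Bach (2008). Soloff, Barber and Willett (2024) proved that bagging makes any bounded algorithm stable. Their bound gives a total squared influence of constant order, whereas we need it to vanish, and for this we use the level-one inequality (Talagrand, 1996). Our bias correction iterates the Taylor expansion with independent plug-in estimators of Koltchinskii and Li (2023). The normal approximation follows the characteristic function method of Tikhomirov (1980).

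### 1.3 Organization and notations

Section 2 constructs the bias correction in a fixed submodel. Section 3 introduces the soft intersection and states the main theorems. Section 4 gives the counterexample, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

We write $[n]\equiv\{1,\dots,n\}$ and $S_T\equiv\operatorname{supp}(\beta^*)$, and $e$ is the coordinate vector of $j_0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $A[S]$ is the principal submatrix of $A$ indexed by $S$. Vectors in $\mathbb R^S$ are extended by zeros when needed. Let $\varepsilon_i\equiv Y_i-g(x_i^\top\beta^*)$ and $w_i\equiv g'(x_i^\top\beta^*)$. For $G\subseteq[n]$ and $S\ni j_0$, define

$$
\Sigma_G\equiv\frac1{|G|}\sum_{i\in G}w_ix_ix_i^\top,\qquad \Sigma\equiv\Sigma_{[n]},\qquad \sigma^2(S)\equiv e^\top\Sigma[S]^{-1}e .
$$

Thus $\sigma^2(S)/n$ is the full-sample information bound for $\beta^*_{j_0}$ in a prespecified model $S\supseteq S_T$.

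The constants $c,C>0$ may change from line to line. They depend only on the constants in Assumption A and on $R$. The same is true of the threshold implicit in "$n$ large".

## 2 Bias correction conditional on a non-underfitted submodel

Let $p$ be an upper bound on the size of the selected models. We call a vector *sparse* if it has at most $4p$ nonzero entries.

**Assumption A.** There are known constants $q\in(2,3]$ and $c_0,C_0>0$ such that:

1. every sparse unit vector $u$ satisfies $n^{-1}\sum_i(x_i^\top u)^2\ge c_0$ and $n^{-1}\sum_i|x_i^\top u|^q\le C_0$;
2. $\max_i|x_i^\top\beta^*|\le C_0$;
3. $p\log(3d)\le C_0n^{2/q}$.

Condition 1 replaces the fourth moment bound of ZGL by a moment of any order above two, imposed on all submodels of size at most $4p$. Condition 2 is their lower bound on the response variances, evaluated at $\beta^*$. Condition 3 replaces $p^2\log n=o(n)$ and also limits the growth of $d$.

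For independent centered Gaussian rows whose covariance has eigenvalues bounded away from zero and infinity, Condition 3 implies Condition 1 with high probability, by standard Gaussian comparison inequalities. Taking $q$ close to 2 then allows $p\log d=n^{1-\epsilon}$ for any fixed $\epsilon>0$.

Fix a target bias exponent $R\ge1$ and put

$$
\kappa\equiv q-2,\qquad h\equiv n^{-\kappa/q},\qquad \rho\equiv h^{1/3},\qquad r\equiv\lceil 3qR/\kappa^2\rceil .
$$

Let $\chi$ be a fixed smooth function with compact support such that $\chi(z)=z$ on $[-1,1]$. Define

$$
\Psi(z_0,\dots,z_r)\equiv\sum_{a=0}^r\frac{g^{(a)}(z_0)}{a!}\prod_{l=1}^a\chi(z_l-z_0).
$$

If its arguments are independent, accurate and unbiased estimators of a number $z$, then $\Psi$ is nearly unbiased for $g(z)$.

For the rest of this section, fix a submodel $S$ and restrict the covariates to $S$. On a block of observations $G_0\subseteq[n]$, let $\bar\theta$ be the MLE over $\{\theta\in\mathbb R^S:\max_{i\in[n]}|x_i^\top\theta|\le C_0\}$. Set

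$$
\psi_i(z_0,\dots,z_r)\equiv\Psi(z_0,\dots,z_r)-g'(x_i^\top\bar\theta)z_1 .
$$

Given estimators $\theta_0,\dots,\theta_r$ and a block $G$, let

$$
H_G\equiv\frac1{|G|}\sum_{i\in G}g'(x_i^\top\bar\theta)x_ix_i^\top,\qquad
U_G\equiv\frac1{|G|}\sum_{i\in G}x_i\{Y_i-\psi_i(x_i^\top\theta_0,\dots,x_i^\top\theta_r)\}. \tag{1}
$$

The estimator of *depth* 0 is $\bar\theta$. An estimator of depth $t\ge1$ is $H_G^{-1}U_G$, where $\theta_0,\dots,\theta_r$ have depth $t-1$. Every application of (1) uses its own block, disjoint from $G_0$ and from all other blocks.

The output is the pair $(H_F,U_F)$ computed on a final block $F$ from $r+1$ estimators of depth $r-1$. Besides $F$, the construction uses $N_r\equiv\sum_{t=0}^{r-1}(r+1)^t$ blocks, including $G_0$.

Call a block $G$ *regular* if $|G|\ge n/\log^2n$ and $\|(\Sigma_G-\Sigma)[S']\|\le h^{\kappa/13}$ for every $S'\subseteq[d]$ with $|S'|\le4p$. Random blocks of this size are regular with high probability (Lemma 1).

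**Proposition 1.** Suppose that Assumption A holds and $n$ is large. Let $S\supseteq S_T$ be deterministic with $|S|\le2p$, and let all blocks be deterministic and regular. Then $\|\bar\theta-\beta^*\|\le\rho$ with probability at least $1-\exp(-n^c)$. Conditionally on any such value of $\bar\theta$, we have $\|H_F-\Sigma[S]\|\le n^{-c}$ and, for every unit vector $u\in\mathbb R^S$,

$$
u^\top(U_F-H_F\beta^*)=\frac1{|F|}\sum_{i\in F}u^\top x_i\varepsilon_i-V(u),\qquad
|\mathbb EV(u)|\le n^{-R},\qquad \mathbb EV(u)^2\le n^{-1-c}. \tag{2}
$$

Moreover, $|u^\top(U_F-H_F\beta^*)|\le n^{-1/4}$ with conditional probability at least $1-\exp(-n^c)$.

By (2), $\gamma^\top U_F$ is nearly unbiased for $\beta^*_{j_0}$ for any bounded vector $\gamma$ such that $H_F\gamma$ agrees with $e$ on $S_T$. The remaining coordinates of $H_F\gamma$ are free. We use this freedom next.

## 3 Full-sample inference for high-dimensional logistic regression

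### 3.1 Soft intersection

A *selection rule* assigns a set $\widehat S(I)\subseteq[d]$ to every $I\subseteq[n]$ of size $m$. It may use the whole design, the responses $(Y_i)_{i\in I}$ and independent randomization. We always add $j_0$ to the selected set, and we replace the result by $\{j_0\}$ if its size exceeds $p$. Hence $j_0\in\widehat S(I)$ and $|\widehat S(I)|\le p$.

**Assumption B.** For a uniformly random subset $I$ of size $m<n$, independent of the responses, $\Pr\{S_T\not\subseteq\widehat S(I)\}\le\eta_n$, where $\eta_n\in(0,1)$ is known.

This is the only assumption on the rule. Write $\nu\equiv1-m/n$. We use an integer $K$ and a real number $\ell$ with

$$
16/\nu\le K\le\ell\le\log n, \tag{3}
$$

and we set $\tau\equiv\exp(-\ell)$ and $B\equiv\lceil\tau^{-4}\rceil$. Define

$$
\phi(f)\equiv\begin{cases}1,&0\le f\le\tau^2,\\ \ell^{-1}\log(1/f)-1,&\tau^2<f<\tau,\\ 0,&\tau\le f\le1.\end{cases}
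$$

**Algorithm 1 (soft intersection).**

1. Partition $[n]$ at random into folds $F_1,\dots,F_K$ whose sizes $n_k$ differ by at most one. Put $F_{K+1}\equiv F_1$ and $D_k\equiv[n]\setminus(F_k\cup F_{k+1})$.
2. For each $k$, run the rule on $B$ independent uniform subsets of $D_k$ of size $m$. Let $\widehat f_{kj}$ be the fraction of these runs that omit variable $j$.
3. Output the weight vectors $\widehat s_k\equiv(\phi(\widehat f_{kj}))_{j\in[d]}$.

Since $\sum_j(1-\widehat f_{kj})\le p$, each $\widehat s_k$ has at most $2p$ nonzero entries. Its entry at $j_0$ equals one.

For $s\in[0,1]^d$ and a symmetric matrix $A$, define

$$
\Gamma(s,A)\equiv M(\mathrm{Id}-M^2+MAM)^{-1}e,\qquad M\equiv\operatorname{diag}(s).
$$

Only $A[\operatorname{supp}s]$ enters this expression. If $s$ is the indicator of a set $S\ni j_0$, then $\Gamma(s,A)=A[S]^{-1}e$. In general, $A\Gamma(s,A)$ agrees with $e$ at every coordinate of weight one (Lemma 2).

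To describe the effect of these weights, let $f_{kj}\equiv\mathbb E(\widehat f_{kj}\mid Y,D_k)$ and define

$$
\gamma_k\equiv\Gamma\{(\phi(f_{kj}))_j,\Sigma\},\qquad
T\equiv\frac1{\sqrt n}\sum_k\sum_{i\in F_k}\gamma_k^\top x_i\varepsilon_i,\qquad
\widetilde\sigma^2\equiv\sum_k\frac{n_k}n\gamma_k^\top\Sigma_{F_k}\gamma_k .
$$

**Proposition 2.** Under Assumption A and (3), for $n$ large, every selection rule and every fixed partition as in Algorithm 1 with regular folds,

$$
\sup_t|\Pr(T/\widetilde\sigma\le t)-\Phi(t)|\le C\{K/(\nu^3\ell)\}^{1/4}.
$$

The vectors $\gamma_k$ need not concentrate around a deterministic vector for this to hold.

Next let $I_1,\dots,I_b$ be subsets of $[n]$ of size $m$, each uniformly distributed and jointly independent of $Y$. They may depend on one another. Put $\widehat S_\cap\equiv\bigcap_{l\le b}\widehat S(I_l)$.

**Proposition 3.** Under Assumption A and (3), for $n$ large, every selection rule and every $k$,

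$$
\mathbb E\{\gamma_k^\top\Sigma\gamma_k-\sigma^2(\widehat S_\cap)\}_+\le Cb\,(K\nu)^{-1/2}.
$$

### 3.2 Soft intersection with bias correction

**Algorithm 2.**

1. Run Algorithm 1.
2. For each $k$, split $F_{k+1}$ at random into $N_r$ nearly equal blocks. Apply the construction of Section 2 with these blocks, the submodel $\operatorname{supp}\widehat s_k$ and the final block $F_k$. Call the output $(H_k,U_k)$.
3. Let $\widehat\gamma_k\equiv\Gamma(\widehat s_k,H_k)$. Let $\widehat\beta^{(k)}$ be $\widehat\gamma_k^\top U_k$ truncated to $[-C_1,C_1]$, where $C_1\equiv1+C_0c_0^{-1/2}$.
4. Output

$$
\widehat\beta_{j_0}\equiv\sum_k\frac{n_k}n\widehat\beta^{(k)},\qquad
\widehat\sigma^2\equiv\sum_k\frac{n_k}n\widehat\gamma_k^\top H_k\widehat\gamma_k .
$$

If a matrix to be inverted for fold $k$ is singular, we set $\widehat\beta^{(k)}=0$ and replace $\widehat\gamma_k^\top H_k\widehat\gamma_k$ by 1.

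**Theorem 1.** Suppose that Assumptions A and B and condition (3) hold, and that $n$ is large. Then

$$
\sup_t\left|\Pr\left\{\frac{\sqrt n(\widehat\beta_{j_0}-\beta^*_{j_0})}{\widehat\sigma}\le t\right\}-\Phi(t)\right|
\le C\left(\frac K{\nu^3\ell}\right)^{1/4}+\frac{K\eta_n}{\tau^2}. \tag{4}
$$

Moreover, for every $b\ge1$ and $\epsilon\in(0,1]$,

$$
\Pr\{\widehat\sigma^2>\sigma^2(\widehat S_\cap)+\epsilon\}\le\frac{Cb}{\epsilon\sqrt{K\nu}}+\frac{K\eta_n}{\tau^2}. \tag{5}
$$

**Theorem 2.** Under the conditions of Theorem 1,

$$
|\mathbb E\widehat\beta_{j_0}-\beta^*_{j_0}|\le C(n^{-R}+\eta_n\tau^{-2}).
$$

**Corollary 1.** Suppose that Assumptions A and B hold. Take

$$
\ell=\tfrac14\min\{\log n,\log(1/\eta_n)\},\qquad K=\lceil\nu\sqrt\ell\rceil .
$$

Assume that $\nu^4\ell\to\infty$, which holds whenever $\eta_n\to0$ and $\limsup m/n<1$. Then, for every fixed $b$,

$$
\frac{\sqrt n(\widehat\beta_{j_0}-\beta^*_{j_0})}{\widehat\sigma}\overset D\to\mathcal N(0,1),\qquad
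\widehat\sigma^2\le\sigma^2(\widehat S_\cap)+o_p(1),\qquad
\mathbb E\widehat\beta_{j_0}-\beta^*_{j_0}=O(n^{-R}+\eta_n^{1/2}).
$$

If $\eta_n$ is polynomially small, the corollary allows $m\approx n-n/(\log n)^{1/5}$. Ordinary sample splitting with this $m$ would inflate the variance by the diverging factor $1/\nu$.

**Remark 1.** Take $m=n/2$, and let the rule be the half-sample Lasso of ZGL on a prespecified grid, with supports of size below $p$. Sure screening of the SILA model then implies that the failure probability in Assumption B tends to zero. With $b=2$ and $I_2=[n]\setminus I_1$, the quantity $\sigma^2(\widehat S_\cap)$ is the variance in their Theorem 1. If the two supports are large and only their intersection is small, one can use SILA itself as the rule. Its screening and size properties are then needed at sample size $m$ rather than $n$.

**Remark 2.** The comparison (5) cannot be improved by a constant factor for all rules. For a rule that always returns a fixed set $S$, the problem is inference in the model $S$, whose information bound is $\sigma^2(S)$. For unstable rules, the limit of $\widehat\sigma^2$ can be strictly below the variance of the SILA model, as the next section shows.

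## 4 A counterexample for refitting after split intersection

**Proposition 4.** There is a sequence of logistic models with $d=2n$ and $\beta^*_{j_0}=0$ for which the following hold. Run SILA with size limits $\delta_1=0$ and $\delta_2=\infty$, and with any grid of penalties in $[n^{3/5},2n^{3/5}]$ for the objective $-2\,(\text{log-likelihood})+\lambda\|\beta\|_1$.

1. The design conditions of Theorem 1 of ZGL hold uniformly over the non-underfitted submodels of size at most $\log n$. Assumption A holds with $p=\lfloor\log n\rfloor$.
2. With probability tending to one, both half-sample supports contain $S_T$ and have size at most $p-1$.
3. The studentized SILAB estimator tends to $+\infty$ in probability.

The hypotheses of Theorem 1 of ZGL are therefore satisfied, while the coverage of the two-sided SILAB interval tends to zero. Corollary 1 applies to the same models with the same half-sample Lasso.

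The example has $L$ null variables, each selected on a half sample with limiting probability $1/2$. A null variable is selected when its residual score is positive, so the errors of the surviving variables have a common sign. The proposition lets $L$ grow slowly.

**Remark 3.** For $L=1$, refit on each half the model selected on the other half, and divide the sum of the two Wald statistics by $\sqrt2$. The limit law has variance $1+1/(4\pi)$, so plain cross-fitting also fails. For each fixed $L$, the estimator of Corollary 1 satisfies $\widehat\sigma^2\le4+o_p(1)$, and 4 is the limiting variance for an oracle that knows $S_T$. The SILA model has variance $8/(2-a/L)+o_p(1)$, where $a$ is the number of these null variables that it retains.

## 5 Discussion

Sure screening on a subsample is enough for normal inference at the full-sample variance, for any selection rule and for models much larger than $\sqrt n$. The result has several restrictions.

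- The tuning uses an upper bound on the screening failure probability, and the bound (4) decreases only logarithmically.
- The number $N_r$ of blocks is a large constant, so we make no claim about performance at moderate sample sizes.
- The linear predictors must be bounded, as in ZGL.
- We give no analogue of the bound that ZGL state for the bias of the variance estimator.

We do not know whether a comparable theorem holds for an arbitrary rule whose screening property is known only at $m=n$. It would also be useful to obtain a polynomial rate in (4) when $\eta_n$ is polynomially small.

## Supplementary Materials

### S.1 Preliminaries

In the proofs, $a\lesssim b$ means $a\le C(\log n)^Cb$.

By Assumption A, the eigenvalues of $\Sigma[S]$ lie in $[c,C]$ whenever $|S|\le4p$, and $p\log(3d)\le C_0nh$. Assumption B implies $|S_T|\le p$, so $\|\beta^*\|\le C_1-1$. For sparse $u,u',u''$ and $J\subseteq[n]$, the moment bound and Hölder's inequality give

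$$
|x_i^\top u|\le C\sqrt{nh}\,\|u\|,\qquad \frac1n\sum_{i\in J}(x_i^\top u)^2\le C(|J|/n)^{\kappa/q}\|u\|^2, \tag{6}
$$

$$
\frac1n\sum_i|x_i^\top u|\,|x_i^\top u'|\,|x_i^\top u''|^\kappa\le C\|u\|\,\|u'\|\,\|u''\|^\kappa . \tag{7}
$$

For a vector-valued function $Z$ of $y\in\{0,1\}^n$, let $\mathsf DZ$ be the matrix whose $j$th column is the change in $Z$ when $y_j$ is flipped. For scalar $Z$ and independent coordinates we use two standard facts (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 6.7). The first is the Efron–Stein inequality $\operatorname{var}Z\le\mathbb E\|\mathsf DZ\|^2$. The second is

$$
\sup_y\|\mathsf DZ\|^2\le v\quad\Longrightarrow\quad\Pr(|Z-\mathbb EZ|>t)\le2\exp\{-t^2/(2v)\}. \tag{8}
$$

**Lemma 1.** A uniformly random block of a given size at least $n/\log^2n$ is regular with probability at least $1-\exp(-n^c)$.

*Proof.* Fix a sparse unit vector $u$ and let $\Lambda=h^{-1/12}$. The observations with $|x_i^\top u|>\Lambda$ contribute at most $C\Lambda^{-\kappa}\log^2n$ to each of $u^\top\Sigma_Gu$ and $u^\top\Sigma u$. The other summands lie in $[0,\Lambda^2]$. By Hoeffding's inequality for sampling without replacement, the two truncated averages differ by more than $1/\Lambda$ with probability at most $2\exp(-2|G|h^{1/2})$.

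Take a union bound over $1/4$-nets of the unit spheres of all supports of size $\min(4p,d)$. These nets have at most $(9d)^{4p}\le\exp(Cnh)$ points in total, and $|G|h^{1/2}/(nh)\to\infty$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. ∎

### S.2 Proof of Proposition 1

**Initial estimator.** The averaged negative log-likelihood on $G_0$ is $c$-strongly convex on the constraint set, which contains $\beta^*$. Hence

$$
\|\bar\theta-\beta^*\|\le C\Big\||G_0|^{-1}\sum_{i\in G_0}x_i\varepsilon_i\Big\|.
$$

By Hoeffding's inequality and a $1/2$-net, this exceeds $\rho$ with probability at most $5^{2p}\exp(-c|G_0|\rho^2)\le\exp(-n^c)$.

From now on $\bar\theta$ is fixed with $\|\bar\theta-\beta^*\|\le\rho$. Since $|g'(a)-g'(b)|\le|a-b|^\kappa$, (7) gives $\|H_G-\Sigma_G[S]\|\lesssim\rho^\kappa$. Every block therefore satisfies $\|H_G-\Sigma[S]\|\le n^{-c}$ and $\|H_G^{-1}\|\le C$.

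Consider one application of (1). Let $z_i^*=x_i^\top\beta^*$, $z_i=(x_i^\top\theta_l)_{l=0}^r$ and $\zeta_i=\psi_i(z_i)-\psi_i(z_i^*\mathbf 1)$. Since $\Psi(z\mathbf 1)=g(z)$,

$$
U_G-H_G\beta^*=\frac1{|G|}\sum_{i\in G}x_i(\varepsilon_i-\zeta_i). \tag{9}
$$

The first and second derivatives of $\psi_i$ are uniformly bounded. At $z\mathbf 1$, the derivative of $\Psi$ in the argument $z_1$ is $g'(z)$, and its other first derivatives vanish. Consequently, for all $\mathbf t\in\mathbb R^{r+1}$,

$$
\|\nabla\psi_i(\mathbf t)\|\le C\Big\{|x_i^\top(\bar\theta-\beta^*)|^\kappa+\sum_l|t_l-z_i^*|^\kappa\Big\}. \tag{10}
$$

**Fluctuations.** Write $\|\cdot\|_{\rm col}$ for the largest column norm. We claim that every estimator $\theta$ of depth at most $r$ satisfies, for all $y$,

$$
\|\mathsf D\theta\|\lesssim n^{-1/2},\qquad\|\mathsf D\theta\|_{\rm col}\lesssim(h/n)^{1/2}. \tag{11}
$$

At depth 0 both sides on the left vanish, as $\bar\theta$ is fixed. Suppose that (11) holds for $\theta_0,\dots,\theta_r$. Let $X$ be the $n\times|S|$ design matrix and $P_l=X\,\mathsf D\theta_l$. By (6), $\|P_l\|\lesssim1$, and every row and column of $P_l$ has norm $\lesssim\sqrt h$. Taylor's theorem gives

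$$
\mathsf D\zeta=\sum_l\operatorname{diag}\{\partial_l\psi_i(z_i)\}P_l+E,\qquad|E_{ij}|\le C\sum_l(P_l)_{ij}^2. \tag{12}
$$

The absolute row and column sums of $E$ are $\lesssim h$, so $\|E\|\lesssim h$. Thus $\|\mathsf D\zeta\|\lesssim1$ and $\|\mathsf D\zeta\|_{\rm col}\lesssim\sqrt h$. The matrix $\mathsf D\varepsilon$ is diagonal with entries $\pm1$. Substituting in (9), and using $\|X\|\le C\sqrt n$ and $\|x_i\|\le C\sqrt{nh}$, proves (11) at the next depth.

By (8) and (11), $u^\top(\theta-\mathbb E\theta)$ is sub-Gaussian with variance proxy $\lesssim\|u\|^2/n$. In particular, $x_i^\top(\theta-\mathbb E\theta)$ has variance proxy $\lesssim h$, and $\mathbb E\|\theta-\mathbb E\theta\|^2\lesssim p/n\lesssim h$.

**Bias.** We claim that an estimator of depth $t\le r$ satisfies

$$
\|\mathbb E\theta-\beta^*\|\lesssim\rho^{1+t\kappa}+h^{(r+1)/2}. \tag{13}
$$

This holds for $t=0$. For the induction step, write $\theta_l=\beta^*+b_l+\xi_l$, where $b_l$ is deterministic and $\mathbb E\xi_l=0$. The $\xi_l$ are independent because they use disjoint blocks. Put $z_i^\circ=(z_i^*+x_i^\top\xi_l)_l$.

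By the sub-Gaussian bound, replacing $\chi$ with the identity changes $\mathbb E\Psi(z_i^\circ)$ by at most $\exp(-n^c)$. After this replacement, the conditional mean given $\xi_0$ is the Taylor polynomial of $g$ of degree $r$, centered at $z_i^*+x_i^\top\xi_0$ and evaluated at $z_i^*$. The linear part of $\psi_i$ contributes no bias. Therefore

$$
|\mathbb E\psi_i(z_i^\circ)-\psi_i(z_i^*\mathbf 1)|\le C\,\mathbb E|x_i^\top\xi_0|^{r+1}+\exp(-n^c)\lesssim h^{(r+1)/2}.
$$

Next apply (10) along the segment from $z_i^\circ$ to $z_i$, and then (7). For every unit vector $u$,

$$
\frac1n\sum_i|x_i^\top u|\,\mathbb E|\psi_i(z_i)-\psi_i(z_i^\circ)|
\le C\max_l\|b_l\|\Big\{\rho^\kappa+\sum_l(\|b_l\|^\kappa+\mathbb E\|\xi_l\|^\kappa)\Big\}
\lesssim\rho^\kappa\max_l\|b_l\|.
$$

These two bounds and (9) prove (13).

**Final block.** By (9), the identity in (2) holds with $V(u)=|F|^{-1}\sum_{i\in F}u^\top x_i\zeta_i$. From (13) at depth $r$,

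$$
|\mathbb EV(u)|\lesssim h^{(1+r\kappa)/3}\le\rho\,n^{-R}.
$$

The factor $\rho$ absorbs the logarithms, which gives the bound on the mean.

For the variance, use (12), the inequality $(\partial_l\psi_i)^2\le C|\partial_l\psi_i|$, and then (10) and (7):

$$
\mathbb E\|\mathsf DV(u)\|^2\lesssim\frac1{n^2}\sum_{l,i}(x_i^\top u)^2\,\mathbb E|\partial_l\psi_i(z_i)|+\frac{h^2}n\lesssim\frac{\rho^\kappa+h^2}n .
$$

The Efron–Stein inequality and $R\ge1$ give $\mathbb EV(u)^2\le n^{-1-c}$. The tail bound follows from (8) and (11), applied to the estimator $H_F^{-1}U_F$ of depth $r$. ∎

### S.3 Properties of the weights

**Lemma 2.** Let $s\in[0,1]^d$ have support $S$, with $s_{j_0}=1$.

(a) Suppose that the eigenvalues of $A[S]$ lie in $[c,C]$. Then $\gamma=\Gamma(s,A)$ is supported in $S$, $\|\gamma\|\le C$, and

$$
(A\gamma)_j=e_j\ \text{ whenever }s_j=1,\qquad c\le\gamma^\top A\gamma\le e^\top A[S]^{-1}e .
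$$

If $A'$ satisfies the same condition, then $\|\Gamma(s,A')-\gamma\|\le C\|(A'-A)[S]\|$.

(b) Suppose that $|S|\le2p$. There are numbers $\omega_j=\omega_j(s)\ge0$ with $\sum_{j\in V}\omega_j\le C$ for every $|V|\le p$, such that

$$
\|\Gamma(s',\Sigma)-\Gamma(s,\Sigma)\|^2\le C\sum_j\omega_j(s'_j-s_j)^2
$$

for all $s'\in[0,1]^d$ with $|S\cup\operatorname{supp}s'|\le4p$.

(c) The function $\sigma^2(\cdot)$ is nondecreasing on sets that contain $j_0$ and have size at most $4p$. Suppose that $s$ is the indicator of $S$ with $|S|\le2p$, and that $S'$ is such a set with $S'\subseteq S$ or $S'\supseteq S$. Then

$$
|\sigma^2(S')-\sigma^2(S)|\le C\sum_{j\in S\triangle S'}\omega_j(s).
$$

*Proof.* (a) Let $Q=\mathrm{Id}-M^2+MAM$ and $v=Q^{-1}e$, so that $\gamma=Mv$. The eigenvalues of $Q$ lie in $[\min(c,1),\max(C,1)]$. If $s_j=1$, the $j$th equation of $Qv=e$ reads $(A\gamma)_j=e_j$. Also,

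$$
\gamma^\top A\gamma\le v^\top Qv=e^\top Q^{-1}e=\gamma_{j_0},\qquad
\gamma_{j_0}^2\le(e^\top A[S]^{-1}e)(\gamma^\top A\gamma),
$$

where the second inequality is Cauchy–Schwarz. Since $\gamma_{j_0}\ge c$, both bounds on $\gamma^\top A\gamma$ follow. The last assertion follows from $Q'^{-1}-Q^{-1}=-Q'^{-1}(Q'-Q)Q^{-1}$.

(b) Take $A=\Sigma$, use primes for the quantities associated with $s'$, and let $\Delta=M'-M$. Then

$$
v'-v=-Q'^{-1}\{M'(\Sigma-\mathrm{Id})\Delta v+\Delta(\Sigma-\mathrm{Id})\gamma\},\qquad
\gamma'-\gamma=M'(v'-v)+\Delta v .
$$

The first term in braces involves only a principal submatrix of $\Sigma$ of order at most $4p$. Hence $\|\gamma'-\gamma\|\le C\|\Delta v\|+C\|\Delta(\Sigma-\mathrm{Id})\gamma\|$. Take

$$
\omega_j=v_j^2+\{(\Sigma-\mathrm{Id})\gamma\}_j^2 .
$$

The sum over $V$ is bounded because $\|\Sigma[S\cup V]\|\le C$.

(c) For nested sets $S_1\subseteq S_2$, let $\gamma_a=\Sigma[S_a]^{-1}e$. Then $\gamma_1^\top\Sigma\gamma_2=\sigma^2(S_1)$, so

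$$
\sigma^2(S_2)-\sigma^2(S_1)=(\gamma_2-\gamma_1)^\top\Sigma(\gamma_2-\gamma_1).
$$

Now apply (b). ∎

We will use the following consequence several times. Suppose that $f_j$ is the probability that $j$ lies outside a random set of size at most $p$. Averaging the bound on $\sum_{j\in V}\omega_j$ over that set gives

$$
\sum_j\omega_j(1-f_j)\le C. \tag{14}
$$

### S.4 Proof of Proposition 2

For $n$ large, (3) gives $n-|D_k|\le3n/K\le\nu n/2$. Hence $1-m/|D_k|\ge\nu/2$.

**Lemma 3.** Let $I$ be a uniform subset of $D_k$ of size $m$, and let $W(I)\in[0,1]$. Put $f=\mathbb EW(I)$ and, for $i\in D_k$, $f^{(i)}=\mathbb E\{W(I)\mid i\notin I\}$. There is a set $J\subseteq D_k$ such that

$$
|J|\le\frac{48\ell}{\nu^2},\qquad\sum_{i\in D_k\setminus J}\{\phi(f^{(i)})-\phi(f)\}^2\le\frac{48}{\nu^2\ell}.
$$

*Proof.* Let $\pi_k=m/|D_k|$. If $f\le\nu\tau^2/2$, then $f^{(i)}\le f/(1-\pi_k)\le\tau^2$, and all the differences vanish. We may therefore assume that $\log(1/f)\le2\ell+\log(2/\nu)\le3\ell$.

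Let $\iota_i=1\{i\in I\}-\pi_k$ and $\alpha_i=\mathbb E(W\iota_i)/f$. Then $1-f^{(i)}/f=\alpha_i/(1-\pi_k)$.

The indicators of a sample drawn without replacement are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb E\exp(\sum_it_i\iota_i)\le\prod_i\mathbb E\exp(t_i\iota_i)$ when the $t_i$ have a common sign. Separate the positive and negative $\alpha_i$ by Cauchy–Schwarz and apply Hoeffding's lemma. This gives $\mathbb E\exp(2\alpha^\top\iota)\le\exp(\|\alpha\|^2)$. Jensen's inequality under the density $W/f$ then yields

$$
f\exp(2\|\alpha\|^2)\le\mathbb E\{W\exp(2\alpha^\top\iota)\}\le\exp(\|\alpha\|^2).
$$

Thus $\|\alpha\|^2\le\log(1/f)$, and

$$
\sum_i(1-f^{(i)}/f)^2\le12\ell/\nu^2 .
$$

Take $J=\{i:f^{(i)}<f/2\}$, which has the required size. For $i\notin J$,

$$
|\phi(f^{(i)})-\phi(f)|\le\ell^{-1}|\log(f^{(i)}/f)|\le2\ell^{-1}|1-f^{(i)}/f| .
$$

Summing the squares completes the proof. ∎

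**Leave-one-out weights.** Put $\delta=\{K/(\nu^3\ell)\}^{1/2}$. Since $\delta\ge(\log n)^{-1/2}$, terms that are $\lesssim n^{-c}$ can be absorbed in $C\delta$.

For $i\in D_k$, define $f_{kj}^{(i)}$ and $\gamma_k^{(i)}$ in the same way as $f_{kj}$ and $\gamma_k$, using subsets of $D_k\setminus\{i\}$. For $i\notin D_k$, let $\gamma_k^{(i)}=\gamma_k$. In both cases $\gamma_k^{(i)}$ does not depend on $Y_i$ and has at most $2p$ nonzero entries. Write $\Delta_{ki}=\|\gamma_k-\gamma_k^{(i)}\|$.

Fix $Y$ and let $\mathcal V_k=\{j:1-f_{kj}\ge\nu/4\}$, so that $|\mathcal V_k|\le4p/\nu$. If $j\notin\mathcal V_k$, then $1-f_{kj}^{(i)}\le2(1-f_{kj})/\nu<1/2$. The weight of such a variable is zero both before and after removing any observation.

Let $\omega_j$ be the numbers of Lemma 2(b) for the vector $(\phi(f_{kj}))_j$. They do not depend on $i$, and (14) gives $\sum_{j\in\mathcal V_k}\omega_j\le C/\nu$. For each $j\in\mathcal V_k$, apply Lemma 3 to $W(I)=\Pr\{j\notin\widehat S(I)\mid Y,I\}$. Let $J_k$ be the union of the resulting sets. It is a function of $(Y_i)_{i\in D_k}$. By Lemma 2(b), for every $Y$,

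$$
|J_k|\lesssim p,\qquad\sum_{i\notin J_k}\Delta_{ki}^2\le\frac C{\nu^3\ell}=\frac{C\delta^2}K,\qquad\sum_i\Delta_{ki}^2\le\frac{C\ell}{\nu^3}\lesssim1. \tag{15}
$$

For $i\in F_k$ let $a_i=n^{-1/2}x_i^\top\gamma_k$. Then $T=\sum_ia_i\varepsilon_i$ and $\widetilde\sigma^2=\sum_iw_ia_i^2$. Regularity of the folds and (6) give, for every $Y$,

$$
\sum_ia_i^2\le C,\qquad\max_i|a_i|\le C\sqrt h,\qquad\sum_{i\in J_k}a_i^2\le CK(|J_k|/n)^{\kappa/q}\le n^{-c}. \tag{16}
$$

Define $Z_k=n^{-1/2}\sum_{i\in F_k}x_i\varepsilon_i$ and $R_{ki}=(\gamma_k-\gamma_k^{(i)})^\top Z_k$, and let

$$
T_{(i)}=T-a_i\varepsilon_i-\sum_kR_{ki},\qquad
\sigma_{(i)}^2=\sum_k\frac{n_k}n\gamma_k^{(i)\top}\Sigma_{F_k}\gamma_k^{(i)}.
$$

None of $a_i$, $T_{(i)}$ and $\sigma_{(i)}$ depends on $Y_i$. By Lemma 2(a), $\widetilde\sigma$ and $\sigma_{(i)}$ lie in $[c,C]$, and $|\widetilde\sigma-\sigma_{(i)}|\le CK^{-1}\sum_k\Delta_{ki}$.

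For each $k$, split the sum over $i$ into $J_k$ and its complement, and apply Cauchy–Schwarz with (15) and (16). This gives, for every $Y$,

$$
\sum_i|a_i|\,|\widetilde\sigma-\sigma_{(i)}|\le C\delta/\sqrt K. \tag{17}
$$

The responses in $F_k$ are independent of those in $D_k$, so $\mathbb E(R_{ki}^2\mid Y_{D_k})\le C\Delta_{ki}^2/K$. The same splitting gives

$$
\sum_k\mathbb E\sum_i|a_iR_{ki}|\le\sum_k\Big\{C\Big(\mathbb E\sum_{i\notin J_k}R_{ki}^2\Big)^{1/2}+n^{-c}\Big(\mathbb E\sum_iR_{ki}^2\Big)^{1/2}\Big\}\le C\delta. \tag{18}
$$

Conditioning on $Y_{D_k}$ one fold at a time also gives

$$
\mathbb E|T|\le C\sqrt K,\qquad\mathbb E\Big|\sum_ia_i^2\varepsilon_i^2-\widetilde\sigma^2\Big|\le CK\sqrt h. \tag{19}
$$

**Characteristic function.** For real $\lambda$, let $\mathcal G(t,s)=s^{-1}\exp(\mathrm i\lambda t/s)$ and $\varphi(\lambda)=\mathbb E\exp(\mathrm i\lambda T/\widetilde\sigma)$. Since $\mathbb E\{a_i\varepsilon_i\mathcal G(T_{(i)},\sigma_{(i)})\}=0$,

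$$
\varphi'(\lambda)=\mathrm i\sum_i\mathbb E\big[a_i\varepsilon_i\{\mathcal G(T,\widetilde\sigma)-\mathcal G(T_{(i)},\sigma_{(i)})\}\big].
$$

Change the arguments in three steps: first $T$ to $T-a_i\varepsilon_i$, then $\widetilde\sigma$ to $\sigma_{(i)}$, and finally $T-a_i\varepsilon_i$ to $T_{(i)}$. The difference in braces equals

$$
\mathrm i\lambda a_i\varepsilon_i\,\widetilde\sigma^{-2}\exp(\mathrm i\lambda T/\widetilde\sigma)
$$

up to an error of absolute value at most

$$
C(1+\lambda^2)\Big\{a_i^2+(1+|T|)|\widetilde\sigma-\sigma_{(i)}|+\sum_k|R_{ki}|\Big\}.
$$

By (16)–(19), it follows that $|\varphi'(\lambda)+\lambda\varphi(\lambda)|\le C\delta(1+\lambda^2)$. Integrating,

$$
|\varphi(\lambda)-\exp(-\lambda^2/2)|\le C\delta\exp(-\lambda^2/2)\int_0^{|\lambda|}(1+t^2)\exp(t^2/2)\,dt=C\delta|\lambda| .
$$

Esseen's smoothing inequality bounds the Kolmogorov distance by $C(\delta\Lambda+1/\Lambda)$ for every $\Lambda>0$. Take $\Lambda=\delta^{-1/2}$. ∎

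### S.5 Proof of Proposition 3

The next bound is classical. We include a coupling proof.

**Lemma 4.** Let $D$ be a uniform subset of $[n]$ of size $N$, and let $I$ be a uniform subset of $D$ of size $m<n$. For every function $W$,

$$
\operatorname{var}\mathbb E\{W(I)\mid D\}\le\frac{n-N}{n-m}\operatorname{var}W(I).
$$

*Proof.* Let $\mathcal QW(D)=\mathbb E\{W(I)\mid D\}$. Its adjoint $\mathcal Q^*$ is conditional expectation given $I$. Let $\operatorname{Lip}$ denote the largest change in a function when one element of its argument is exchanged for another.

Couple the conditional laws by the transposition of the two exchanged elements. This shows that $\mathcal Q$ does not increase $\operatorname{Lip}$. For $\mathcal Q^*$, the two coupled supersets coincide unless the first omits the new element, which has probability $(n-N)/(n-m)$. Hence $\mathcal Q^*\mathcal Q$ multiplies $\operatorname{Lip}$ by at most this factor.

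A nonconstant function has $\operatorname{Lip}>0$. All eigenvalues of the self-adjoint operator $\mathcal Q^*\mathcal Q$ on mean-zero functions are therefore at most $(n-N)/(n-m)$. ∎

We now prove the proposition, working conditionally on $Y$. Let $\bar f_j=\Pr\{j\notin\widehat S(I)\mid Y\}$ for a uniform subset $I$ of $[n]$ of size $m$. Put

$$
t=(K\nu)^{-1/2},\qquad S^+=\{j:\bar f_j\le t\}.
$$

By (3), $2\tau\le t\le1/4$. Thus $j_0\in S^+$ and $|S^+|\le2p$. Let $\omega_j$ be the numbers of Lemma 2 for the indicator of $S^+$. They are functions of $Y$ alone.

Each $j\in S^+$ lies outside $\widehat S_\cap$ with conditional probability at most $bt$. Since $\sigma^2(\widehat S_\cap)\ge\sigma^2(S^+\cap\widehat S_\cap)$, Lemma 2(c) gives

$$
\mathbb E[\{\sigma^2(S^+)-\sigma^2(\widehat S_\cap)\}_+\mid Y]\le Cbt\sum_{j\in S^+}\omega_j\le Cbt. \tag{20}
$$

Let $S_k=\{j:f_{kj}<\tau\}$. Over the random partition, $f_{kj}$ has mean $\bar f_j$. By Lemma 4, its variance is at most $3t^2\bar f_j(1-\bar f_j)$. For $j\notin S^+$ we have $\tau\le\bar f_j/2$, so Chebyshev's inequality gives

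$$
\Pr(j\in S_k\mid Y)\le12t(1-\bar f_j).
$$

By Lemma 2(a) and (c),

$$
\gamma_k^\top\Sigma\gamma_k\le\sigma^2(S_k)\le\sigma^2(S_k\cup S^+)\le\sigma^2(S^+)+C\sum_{j\in S_k\setminus S^+}\omega_j .
$$

By (14), the last sum has conditional mean at most $Ct$. Combining this with (20) proves the proposition. ∎

### S.6 Proofs of Theorems 1 and 2 and Corollary 1

Let $\mathcal E_k$ be the event that the following three conditions hold:

- all folds and blocks are regular;
- $\widehat s_{kj}=1$ for every $j\in S_T$;
- the initial estimator used for fold $k$ is within $\rho$ of $\beta^*$.

Each subsample in Algorithm 1 is marginally uniform in $[n]$. For $j\in S_T$, the frequency $\widehat f_{kj}$ is at most the fraction of runs in which screening fails. By Markov's inequality, that fraction exceeds $\tau^2$ with probability at most $\eta_n/\tau^2$. The vector $\widehat s_k$ does not use the responses in $F_k\cup F_{k+1}$, so Proposition 1 applies conditionally on it and on the partitions. Together with Lemma 1, this gives

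$$
\Pr(\mathcal E_k^c)\le\eta_n\tau^{-2}+\exp(-n^c). \tag{21}
$$

Condition on the partitions, on $\widehat s_k$ and on the initial estimator for fold $k$. These determine $\mathcal E_k$, $H_k$ and $\widehat\gamma_k$. On $\mathcal E_k$, Lemma 2(a) gives $\|\widehat\gamma_k\|\le C$ and $\widehat\gamma_k^\top H_k\beta^*=\beta^*_{j_0}$. By Proposition 1,

$$
\widehat\gamma_k^\top U_k-\beta^*_{j_0}=\frac{\sqrt n}{n_k}\widehat\gamma_k^\top Z_k-V_k. \tag{22}
$$

Here $V_k$ has conditional mean $O(n^{-R})$ and conditional second moment $O(n^{-1-c})$. The truncation in Algorithm 2 is active with conditional probability at most $\exp(-n^c)$.

**Proof of Theorem 2.** The first term on the right of (22) has conditional mean zero and bounded second moment. By Cauchy–Schwarz, truncation changes the conditional mean by at most $\exp(-n^c)$. Outside $\mathcal E_k$, we have $|\widehat\beta^{(k)}-\beta^*_{j_0}|\le2C_1$. Apply (21) and average over $k$. ∎

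**Proof of Theorem 1.** The function $\phi$ is Lipschitz with constant $1/(\ell\tau^2)$. Given $Y$ and the partition, $\widehat f_{kj}$ has mean $f_{kj}$ and variance at most $(1-f_{kj})/B$. Lemma 2(b) and (14) give

$$
\mathbb E\|\Gamma(\widehat s_k,\Sigma)-\gamma_k\|^2\le\frac C{B\ell^2\tau^4}\le\frac C{\ell^2}.
$$

On $\mathcal E_k$, Lemma 2(a) and Proposition 1 give $\|\widehat\gamma_k-\Gamma(\widehat s_k,\Sigma)\|\le Cn^{-c}$. Hence

$$
\mathbb E(\|\widehat\gamma_k-\gamma_k\|^2\,1_{\mathcal E_k})\le C/\ell^2 .
$$

None of $\widehat\gamma_k$, $\gamma_k$ and $\mathcal E_k$ involves the responses in $F_k$. Therefore

$$
\mathbb E\{|(\widehat\gamma_k-\gamma_k)^\top Z_k|\,1_{\mathcal E_k}\}\le\frac C{\ell\sqrt K}.
$$

Let $\mathcal E$ be the event that every $\mathcal E_k$ holds and no truncation is active. Then $\Pr(\mathcal E^c)\le K\eta_n\tau^{-2}+\exp(-n^c)$. The preceding bounds and (22) give

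$$
\mathbb E\{|\sqrt n(\widehat\beta_{j_0}-\beta^*_{j_0})-T|\,1_{\mathcal E}\}\le\frac{C\sqrt K}\ell,\qquad
\mathbb E(|\widehat\sigma^2-\widetilde\sigma^2|\,1_{\mathcal E})\le\frac C\ell. \tag{23}
$$

Both bounds are at most $C\delta$, with $\delta$ as in Section S.4. We may assume that $\delta$ is small, since otherwise (4) is trivial.

Recall that $\widetilde\sigma\in[c,C]$. By Markov's inequality, outside an event of probability at most $\Pr(\mathcal E^c)+C\sqrt\delta$, the studentized estimator differs from $T/\widetilde\sigma$ by at most $C\sqrt\delta\,(1+|T/\widetilde\sigma|)$. Proposition 2 and the boundedness of $(1+|t|)\Phi'(t)$ now give (4).

On $\mathcal E$, regularity gives $\widetilde\sigma^2\le\sum_k(n_k/n)\gamma_k^\top\Sigma\gamma_k+Cn^{-c}$. Since $1/\ell\le(K\nu)^{-1/2}$, Proposition 3 and (23) yield

$$
\mathbb E[\{\widehat\sigma^2-\sigma^2(\widehat S_\cap)\}_+1_{\mathcal E}]\le Cb(K\nu)^{-1/2}.
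$$

Markov's inequality proves (5). ∎

**Proof of Corollary 1.** The stated choices give

$$
K\nu\ge(\nu^4\ell)^{1/2}\to\infty,\qquad \frac K{\nu^3\ell}=O\{(\nu^4\ell)^{-1/2}\}\to0,
$$

and (3) holds for $n$ large. Since $\eta_n\le\tau^4$, we have $\eta_n\tau^{-2}\le\eta_n^{1/2}$ and $K\eta_n\tau^{-2}\le\ell\exp(-2\ell)\to0$. ∎

### S.7 Proof of Proposition 4

**Design.** Let $n$ be even, and first fix an integer $L\ge1$. Choose an $n\times2n$ sign matrix $\Xi$ such that the entrywise product of any one to four distinct columns has average $O(\sqrt{\log n/n})$. A random sign matrix has this property with high probability, by Hoeffding's inequality.

Name $3L+1$ of its columns $z_0$ and $z_l,u_l,u_l'$ for $l\in[L]$. Obtain the design by replacing $z_l$ and $z_0$ with

$$
v_l=\frac{u_l+u_l'}2+\frac{z_l}{\sqrt2},\qquad v_0=\frac1{\sqrt2}\Big(z_0-\frac1{\sqrt L}\sum_{l=1}^Lz_l\Big).
$$

The column of interest is $v_0$. The true coefficients equal $n^{-1/4}$ on all $u_l$ and $u'_l$, and zero elsewhere.

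This change of columns and its inverse have norms bounded independently of $L$. Suppose that $3L+1\le\log n$. A unit combination of at most $4\log n$ design columns is then a combination of $O(\log n)$ columns of $\Xi$, whose coefficient norm is bounded above and below. Its second and fourth empirical moments are within $o(1)$ of those for independent signs. Also $\max_i|x_i^\top\beta^*|\le2Ln^{-1/4}$.

This verifies Assumption A with absolute constants. It also verifies the design conditions of ZGL, with the parameter spaces $\Theta_S=\{\gamma\in\mathbb R^S:\max_i|x_i^\top\gamma|\le1\}$.

**The half-sample Lasso.** For a random half $I$, Hoeffding's inequality for sampling without replacement shows that $\Xi_I^\top\Xi_I=(n/2)\mathrm{Id}+O_p(\sqrt{n\log n})$, uniformly over entries. All estimates below are uniform in $\lambda\in[n^{3/5},2n^{3/5}]$.

Solve the Lasso restricted to the $3L$ columns $u_l,u_l',v_l$ with $l\ge1$, and write the solution as $\beta^*+\Delta$. Local strong convexity gives $\|\Delta\|=O_p(n^{-2/5})$. The fitted coefficients of $u_l$ and $u_l'$ are therefore positive with probability tending to one.

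For a column $\xi$, define its score at this solution by

$$
\mathcal U(\xi)=\sum_{i\in I}\xi_i[Y_i-g\{x_i^\top(\beta^*+\Delta)\}].
$$

Since $g'(z)=1/4+O(z^2)$, we have, uniformly over the columns of $\Xi$,

$$
\mathcal U(\xi)=\sum_{i\in I}\xi_i\varepsilon_i-\frac14\sum_{i\in I}\xi_ix_i^\top\Delta+O_p(n^{1/10}).
$$

In particular, for $l\ge1$,

$$
\mathcal U(z_l)=\sum_{i\in I}z_{li}\varepsilon_i-\frac n{8\sqrt2}\Delta_{v_l}+o_p(\sqrt n). \tag{24}
$$

The optimality conditions give $\mathcal U(u_l)=\mathcal U(u_l')=\lambda/2$. Hence $\mathcal U(v_l)=\lambda/2+\mathcal U(z_l)/\sqrt2$.

A negative $\Delta_{v_l}$ would force $\mathcal U(z_l)=-\sqrt2\lambda$, which contradicts (24) with probability tending to one. Thus

$$
\Delta_{v_l}\ge0,\qquad \mathcal U(z_l)\le0,\qquad \Delta_{v_l}\,\mathcal U(z_l)=0 .
$$

By (24) and the central limit theorem, with probability tending to one, $v_l$ is selected exactly when $\sum_{i\in I}z_{li}\varepsilon_i>0$. It also follows that $\mathcal U(z_l)=O_p(\sqrt n)$.

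The scores of all excluded columns, including $v_0$, are uniformly $O_p(\sqrt{n\log n})=o_p(\lambda)$. The restricted solution is therefore the unique unrestricted solution with probability tending to one. This proves the screening and size claims for fixed $L$, whichever penalty in the grid is chosen.

**The refitted statistic.** For the two halves $I_1,I_2$, the variables $\sqrt{8/n}\sum_{i\in I_a}z_{li}\varepsilon_i$ converge jointly to independent standard normal variables $N_l^{(a)}$, for $0\le l\le L$ and $a=1,2$. Put

$$
N_l=\frac{N_l^{(1)}+N_l^{(2)}}{\sqrt2},\qquad\mathcal A=\{l\ge1:N_l^{(1)}>0,\ N_l^{(2)}>0\}.
$$

In the limit, the SILA model consists of $S_T$, the column $v_0$, and the columns $v_l$ with $l\in\mathcal A$.

In each of these $2^L$ models, the bias corrected MLE of ZGL differs from the MLE by $o_p(n^{-1/2})$. To see this, let $b_n(\gamma)$ be the bias of the MLE over $\Theta_S$ when the parameter is $\gamma$. By definition, the corrected estimator $\widehat\theta$ equals the MLE minus $b_n(\widehat\theta)$. Strong convexity bounds the mean squared error of the MLE by $O(1/n)$ uniformly on $\Theta_S$, so $\widehat\theta$ is consistent. In a fixed small neighborhood of zero, the MLE has its usual centered linear expansion uniformly. Uniform integrability then gives $b_n=o(n^{-1/2})$ on that neighborhood.

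After projection on the other selected columns, the residual of $v_0$ is asymptotically proportional to $z_0-L^{-1/2}\sum_{l\in[L]\setminus\mathcal A}z_l$. The variance of the selected model thus converges in distribution to $8/(2-|\mathcal A|/L)$, and the SILAB statistic converges in distribution to

$$
W_L=\frac{N_0-L^{-1/2}\sum_{l\in[L]\setminus\mathcal A}N_l}{\sqrt{2-|\mathcal A|/L}} .
$$

We have $\Pr(l\in\mathcal A)=1/4$ and $\mathbb E(-N_l1\{l\notin\mathcal A\})=1/(2\sqrt\pi)$. By the law of large numbers, $W_L/\sqrt L\to1/\sqrt{7\pi}$ in probability as $L\to\infty$.

The design constants do not depend on $L$. A diagonal argument therefore gives a sequence $L_n\to\infty$, with $3L_n+1\le\log n$, along which all three assertions hold. ∎

**Verification of Remark 3.** For $L=1$, the Wald statistic on half $a$ converges to $N_0^{(a)}$ if $N_1^{(3-a)}>0$, and to $(N_0^{(a)}-N_1^{(a)})/\sqrt2$ otherwise. Both limits are standard normal. Their covariance is $\tfrac12\{\mathbb E(N1\{N\le0\})\}^2=1/(4\pi)$, where $N$ is standard normal.

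For $b$ independent halves, the standardized scores of $z_l$ are asymptotically normal with pairwise correlation $1/2$. They are all positive with limiting probability $1/(b+1)$. Thus $\widehat S_\cap=S_T\cup\{j_0\}$ with limiting probability at least $1-L/(b+1)$. Since $\sigma^2(S_T\cup\{j_0\})\to4$, applying Corollary 1 and then letting $b\to\infty$ gives $\widehat\sigma^2\le4+o_p(1)$. ∎

## References

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bach, F. (2008). Bolasso: model consistent Lasso estimation through the bootstrap. *Proceedings of ICML*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

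Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* 74.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Fei, Z. and Li, Y. (2021). Estimation and inference for high dimensional generalized linear models: a splitting and smoothing approach. *J. Mach. Learn. Res.* 22.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

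Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vazquez, O. and Nan, B. (2023). Debiased lasso after sample splitting for estimation and inference in high dimensional generalized linear models. arXiv:2302.14218.

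Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. *J. Amer. Statist. Assoc.* 115.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.

Zhang, Y., Guerrier, S. and Li, R. (2024). Accurate inference for penalized logistic regression. arXiv:2410.20045.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* 36.
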